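\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rs}{\mathsf{R}}
\newcommand{\opt}{^{\star}}

\title{Tight Limits on Transition Mirror Ascent\\ for Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

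\begin{document}
\maketitle

\begin{abstract}
We determine how fast the worst-case transition kernel of a rectangular robust Markov decision process can be found by proximal steps on the ambiguity set. Transition Mirror Ascent (TMA) takes one such step per state in each round. We compare it with all randomized methods that use unlimited computation and any dimension-independent number of parallel steps per round. For sets of total variation diameter $\kappa$ and horizon $H=1/(1-\gamma)$, the minimax error after $t$ rounds is exactly $H\lambda^{t+1}/\gamma$, where $\lambda=\gamma\kappa/(1-\gamma+\gamma\kappa)$, and TMA attains it in the limit of large steps. For $\kappa H\ge2$, error $\epsilon H$ takes $\Theta(\kappa H\log(1/\epsilon))$ rounds on sets of squared Hellinger diameter $\kappa$, and TMA is again optimal. On sets of KL radius $\kappa$, large-step TMA can be beaten by a logarithmic factor and by no more: the complexity is $\Theta\big(\frac{\kappa H}{\log(\kappa H)}\log(1/\epsilon)\big)$. Finally, the best linear rate for computing a robust policy is $\lambda$ under $(s,a)$-rectangularity, but it is $\gamma$ under $s$-rectangularity, however small the set.
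\end{abstract}

\section{Introduction}

Robust Markov decision processes (RMDPs) judge a policy by its cost under the least favorable transition kernel in an ambiguity set \citep{iyengar,nilim,wiesemann}. Policy gradient methods for RMDPs must recompute this kernel whenever the policy changes. The cost of this \emph{inner problem} is therefore paid many times over.

\citet{wang24} solve the inner problem by \emph{Transition Mirror Ascent} (TMA). Each iteration evaluates the current kernel exactly and then takes a Bregman proximal step on the ambiguity set of every state. They prove the rate $(1-(1-\gamma)/M)^t$, where $M\ge1$ is a distribution mismatch coefficient, and compare it with the rate $\gamma^t$ of robust value iteration. Yet TMA has two resources that value iteration lacks: it solves a nominal problem exactly, and it minimizes nonlinear functions over the ambiguity set. We ask how much these resources can achieve. The answer must depend on the size of the set, since a single nominal solve settles the problem when the set is a point.

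We allow a method to minimize many arbitrary convex functions over each state's ambiguity set in every round, and we charge nothing for other computation. Write $H=1/(1-\gamma)$, let $\kappa$ measure the size of the set, and put $\lambda=\gamma\kappa/(1-\gamma+\gamma\kappa)$. We make four contributions.

Our first contribution is a sharper analysis of TMA. With large steps it contracts by $\lambda$ on sets of total variation diameter $\kappa$, and by $1-(1-\lambda)/8$ on sets of squared Hellinger diameter $\kappa$. Neither factor involves $M$. Sets of the second kind can have total variation diameter of order $\sqrt\kappa$, so the second bound reduces the iteration count from order $\sqrt\kappa H$ to order $1+\kappa H$.

Our second contribution is a lower bound for all methods in the model. It matches the total variation bound exactly, including the constant, and it matches the Hellinger round count up to a universal factor. It tolerates a number of steps per round that is exponential in the number of states.

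Our third contribution settles the case of sets contained in a Kullback--Leibler (KL) ball. Here the lower bound weakens by a factor $\log(\kappa H)$, and we prove that this loss is real. Large-step TMA needs order $\kappa H\log(1/\epsilon)$ rounds, whereas a branching variant needs only order $\frac{\kappa H}{\log(\kappa H)}\log(1/\epsilon)$. The variant uses far too many parallel steps to be practical. Its purpose is to show that the lower bound is tight.

Our fourth contribution concerns the two loops together. Under $(s,a)$-rectangularity, a robust policy can be computed at the rate $\lambda$ of a single inner problem. Under $s$-rectangularity the best rate is $\gamma$ for every $\kappa>0$. Thus a small set makes the inner loop fast, but no outer update or tolerance schedule inherits this speed.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Sections~\ref{sec:tma} to~\ref{sec:both} present the four contributions in order.

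We write $\Delta^N$ for the probability simplex, $[N]=\{1,\dots,N\}$, $\mathbf 1_U$ for the indicator vector of $U$, and $x^+$, $x^-$ for the positive and negative parts of $x$. Vector inequalities hold entrywise, and a scalar may stand for a constant vector. For distributions $p,p'$ we set $\TV(p,p')=\frac12\|p-p'\|_1$ and $\He(p,p')=1-\sum_i\sqrt{p_ip'_i}$. Logarithms are natural. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide only universal constants.

\section{Related Work}\label{sec:related}

The inner problem of a rectangular RMDP is an ordinary MDP controlled by nature \citep{ho}, and TMA is policy mirror descent on that MDP. \citet{lilan} also take this approach. For ordinary MDPs, \citet{johnson} remove the mismatch coefficient and obtain the rate $\gamma^t$, which they show to be unimprovable within policy mirror descent. \citet{goyal} prove a lower bound of order $\gamma^t$ under a span condition on the iterates, and \citet{shihab} proves one for machines that communicate only with their neighbors. None of these lower bounds covers arbitrary proximal steps combined with exact nominal solves, and none involves the size of the ambiguity set.

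The error recursion behind our analysis of TMA is the Newton recursion of policy iteration \citep{puterman}. \citet{rakhsha22} use matrix splitting to obtain rates that improve with the total variation error of a free approximate model. Our total variation upper bound is an elementary estimate in the same spirit, and the new point is that it is exactly optimal. The Hellinger bound has a continuous-time relative in the analysis of policy iteration for controlled drifts by \citet{kerimkulov}.

Our lower bounds follow the scheme of \citet{nemirovski}, in which each round exposes one random hidden direction; see also \citet{bubeck}. The difficulty here is to hide a direction inside a set of probability distributions while losing almost none of the value it carries. Our branching method projects a kernel in KL divergence onto constraints generated by earlier value functions, an idea that \citet{rakhsha24} use to correct a nominal model. In their setting the constraints are observed, while in ours they must be guessed. Our analysis uses the Pythagorean inequality of \citet{csiszar} and a betting argument in the style of \citet{kelly}.

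Recent work bounds the complexity of robust policy iteration for explicitly described sets \citep{asadi,zhong}. Our lower bounds concern oracle access and do not apply to algorithms that exploit such a description. Regarding the outer loop, \citet{kitamura} refute the guarantee that \citet{wang23} state for general compact ambiguity sets. We use no outer-loop result of \citet{wang23} or \citet{wang24}.

\section{The Model}\label{sec:model}

This section recalls RMDPs and defines the methods that we compare.

\subsection{Robust Markov Decision Processes}

An RMDP has $S$ states, $A$ actions, costs $c_{sas'}\in[0,1]$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Its ambiguity set $\cP=\prod_s\cP_s$ is $s$-rectangular, with each $\cP_s\subseteq(\Delta^S)^A$ convex and compact. It is $(s,a)$-rectangular if moreover $\cP_s=\prod_a\cP_{sa}$. A nominal kernel $p_0\in\cP$ is given.

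Fix a stationary policy $\pi$. For a kernel $p$, let
\[
(\cT_pv)_s=\sum_a\pi_{sa}\langle p_{sa},c_{sa}+\gamma v\rangle ,
\]
and let $v^{\pi,p}\in[0,H]^S$ be the fixed point of $\cT_p$. The inner problem is to compute
\[
\Phi(\pi)=\max_{p\in\cP}J_\rho(\pi,p),\qquad J_\rho(\pi,p)=\langle\rho,v^{\pi,p}\rangle .
\]
By rectangularity, one kernel $p\opt\in\cP$ maximizes all entries of $v^{\pi,p}$ at once \citep{wiesemann}. We write $v\opt=v^{\pi,p\opt}$.

For fixed $\gamma$ we consider three classes of instances, each containing all finite $S$ and $A$. The following conditions are required for all $p,p'\in\cP$ and all $(s,a)$:
\[
\cC_\TV(\kappa):\ \TV(p_{sa},p'_{sa})\le\kappa,\qquad
\cC_\He(\kappa):\ \He(p_{sa},p'_{sa})\le\kappa,\qquad
\cC_\KL(\kappa):\ \KL(p_{sa}\|p_{0,sa})\le\kappa .
\]
Since $\He\le\TV$, $\He\le\KL/2$ and $\sqrt{\He}$ is a metric, we have $\cC_\TV(\kappa)\subseteq\cC_\He(\kappa)$ and $\cC_\KL(\kappa)\subseteq\cC_\He(2\kappa)$. In our results $\kappa\in(0,1]$, and we use
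\[
\Lambda=\kappa H,\qquad \lambda=\lambda(\kappa)=\frac{\gamma\kappa}{1-\gamma+\gamma\kappa}=\frac{\gamma\Lambda}{1+\gamma\Lambda}.
\]
Note that $\Lambda\ge2$ implies $\gamma\ge1/2$.

\subsection{Proximal Methods}

\begin{definition}
A \emph{proximal method} with $t$ rounds and width $Q$ is a randomized algorithm that is given all data of the instance except $\cP$. In each round it submits, for every state $s$, up to $Q$ lower semicontinuous convex functions $f:(\Delta^S)^A\to\mathbb R\cup\{+\infty\}$. For each one it then receives the minimizer of $f$ on $\cP_s$ of least Euclidean norm, or the symbol $\bot$ if $f\equiv+\infty$ on $\cP_s$. Computation between rounds is unrestricted.
\end{definition}

A round of width one can carry out a TMA step with any Bregman divergence, a projection, a Frank--Wolfe step or a robust Bellman update.

For the inner problem the method returns a kernel $\hat p$, which must belong to $\cP$ almost surely on every instance of the class $\cC$. The minimax error and the round complexity are
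\[
\mathcal E_t(\cC)=\inf\ \sup_{\cC}\ \E\big[\Phi(\pi)-J_\rho(\pi,\hat p)\big],\qquad
T\opt(\cC,\epsilon)=\min\{t\ge1:\mathcal E_t(\cC)\le\epsilon H\}.
\]
The infimum ranges over all finite $Q$ and all methods with $t$ rounds and width $Q$.

\section{Transition Mirror Ascent on Small Ambiguity Sets}\label{sec:tma}

Starting from $p_0$, TMA computes $v_t=v^{\pi,p_t}$ and then
\begin{equation}\label{eq:tma}
p_{t+1,s}\in\argmax_{p_s\in\cP_s}\Big\{(\cT_pv_t)_s-\frac1{\beta_t}B(p_s,p_{t,s})\Big\},
\end{equation}
where $B$ is a Bregman divergence \citep[Section~5.1]{wang24}. Suppose that $B\le D$ on every $\cP_s\times\cP_s$. For the Euclidean divergence one may take $D=A$. We also allow $\beta_t=\infty$, in which case the Bregman term is dropped and $D/\beta_t$ is read as zero. We call this limit \emph{large-step TMA}. It is policy iteration for nature.

The following lemma isolates the effect of the size of the set.

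\begin{lemma}\label{lem:contract}
Let $P,P\opt$ be stochastic matrices and $E>0$. Suppose that $x,\delta\in\mathbb R^S$ satisfy
\[
x\le E,\qquad \delta\ge\gamma P\delta,\qquad x-\delta\le\gamma P\opt x-\gamma P\delta .
\]
Put $\theta=1-\lambda$. If corresponding rows of $P$ and $P\opt$ satisfy $\TV\le\kappa$, then $x-\delta\le(1-\theta)E$. If they satisfy $\He\le\kappa$, then $x-\delta\le(1-\theta/8)E$.
\end{lemma}
\begin{proof}
Scale so that $E=1$. Iterating the second hypothesis gives $\delta\ge0$. With $w=1-x\ge0$ and $u=w+\delta$, the third hypothesis reads
\begin{equation}\label{eq:u}
u\ge1-\gamma+\gamma P\opt w+\gamma P\delta .
\end{equation}
We need a lower bound on $u$. In the first case, the entrywise minimum of $P$ and $P\opt$ has row sums at least $1-\kappa$. Hence $\min u\ge1-\gamma+\gamma(1-\kappa)\min u$, that is, $\min u\ge\theta$.

In the second case put $\alpha=\theta/4$, $X=\delta+\alpha/2$ and $Y=w+\alpha$. Let $s$ minimize $X_sY_s$, and call the minimum $g$. Suppose that $g<\alpha^2$, so that $X_s<\alpha\le Y_s$. Define
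\[
\hat X=\gamma(P\delta)_s+\alpha/2,\qquad \hat Y=1-\gamma+\gamma(P\opt w)_s+\alpha .
\]
Then $0<\hat X\le X_s\le Y_s$, and \eqref{eq:u} gives $\hat X+\hat Y\le X_s+Y_s$. Therefore
\[
\hat X\hat Y\le\hat X(X_s+Y_s-\hat X)\le X_sY_s=g .
\]
On the other hand, $\hat X\ge\max\{\alpha/2,\gamma(PX)_s\}$ and $\hat Y\ge1-\gamma+\gamma(P\opt Y)_s$. By Cauchy--Schwarz,
\[
(PX)_s(P\opt Y)_s\ge\Big(\sum_{s'}\sqrt{P_{ss'}P\opt_{ss'}X_{s'}Y_{s'}}\Big)^2\ge(1-\kappa)^2g .
\]
Thus $g\ge(1-\gamma)\alpha/2+\gamma^2(1-\kappa)^2g$. Since $1-\gamma^2(1-\kappa)^2\le2(1-\gamma)/\theta$, this yields $g\ge\theta\alpha/4=\alpha^2$, a contradiction. So $XY\ge\alpha^2$ in every entry, and $u=X+Y-3\alpha/2\ge\alpha/2=\theta/8$.
\end{proof}

\begin{theorem}\label{thm:tma}
Let $E_t=\|v\opt-v_t\|_\infty$ along TMA. On $\cC_\TV(\kappa)$,
\[
E_0\le H\lambda/\gamma,\qquad E_{t+1}\le\lambda E_t+HD/\beta_t .
\]
On $\cC_\He(\kappa)$,
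\[
E_{t+1}\le\Big(1-\frac1{8(1+\gamma\Lambda)}\Big)E_t+HD/\beta_t .
\]
\end{theorem}
\begin{proof}
Let $P$ and $P\opt$ be the state transition matrices of $(\pi,p_{t+1})$ and $(\pi,p\opt)$. By joint convexity of $\TV$ and $\He$, their rows inherit the bound $\kappa$. Put $\delta=v_{t+1}-v_t$ and $\zeta=D/\beta_t$. Comparing $p_{t+1}$ with $p_t$ and with $p\opt$ in \eqref{eq:tma} gives $\cT_{p_{t+1}}v_t\ge v_t$ and $\cT_{p_{t+1}}v_t\ge\cT_{p\opt}v_t-\zeta$. Since $v_{t+1}=\cT_{p_{t+1}}v_t+\gamma P\delta$, it follows that
\[
\delta\ge\gamma P\delta,\qquad v\opt-v_{t+1}\le\gamma P\opt(v\opt-v_t)-\gamma P\delta+\zeta .
\]
Lemma~\ref{lem:contract}, with $x=v\opt-v_t-H\zeta$ and $E\downarrow E_t$, gives both recursions.

On $\cC_\TV(\kappa)$, the distributions $p\opt_{sa}$ and $p_{0,sa}$ share a component of mass $1-\kappa$. Also $c+\gamma v\in[0,H]$ for every value function $v$. Hence $E_0\le\gamma(1-\kappa)E_0+\kappa H$, which is the remaining claim.
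\end{proof}

\section{Lower Bounds for the Inner Loop}\label{sec:lower}

We first construct a polytope to which a random vertex can be added without changing the answer to a given query. We then arrange copies of it in layers, so that each round exposes only one layer.

\subsection{Hiding a Vertex}\label{sec:hide}

Let $K\ge5$ be an integer and $q$ a positive even integer. Put $m=qK$ and $N=mK$, and divide $[N]$ into $m$ blocks of size $K$. A \emph{random transversal} $U$ contains one uniform element of each block, chosen independently. Define
\[
\cB=\Big(1-\frac1K\Big)\Big\{b\in\Delta^N:b\le\frac2N\Big\}+\frac1K\Big\{b\in\Delta^N:b\le\frac1q\Big\},\qquad
z_U=\Big(1-\frac1K\Big)\frac{\mathbf 1_U}m+\frac1K\,\frac{\mathbf 1_{[N]}}N ,
\]
and let $\cB_U=\conv(\cB\cup\{z_U\})$. Directly from the definitions,
\begin{equation}\label{eq:B}
\max_{b\in\cB}b(U)\le\frac3K,\qquad z_U(U)\ge1-\frac1K,\qquad b\le\frac{K+2}N\ \text{ for all }b\in\cB_U .
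\end{equation}
So $z_U$ is nearly singular with respect to every point of $\cB$. Nevertheless, a query that is independent of $U$ is unlikely to detect it.

\begin{lemma}\label{lem:hide}
For any fixed query $f$ on $\Delta^N$, the answers on $\cB$ and on $\cB_U$ differ with probability at most $e^{-q/2}$.
\end{lemma}
\begin{proof}
We first show that for every nonconstant $g\in\mathbb R^N$, with $h=\max_{b\in\cB}\langle g,b\rangle$,
\begin{equation}\label{eq:tail}
\Pr\big(\langle g,z_U\rangle\ge h\big)\le e^{-q/2}.
\end{equation}
Shift $g$ so that its $(N/2)$-th largest entry is zero. Let $\tau\ge0$ be its $q$-th largest entry, $\Gamma$ the sum of its $q$ largest entries, and $\bar g=\frac1N\sum_ig_i^+$. Then
\[
mh=2(1-1/K)m\bar g+\Gamma,\qquad \sum_{i\in U}g_i\le X+\Gamma-q\tau,\qquad\text{where } X=\sum_{i\in U}\min\{g_i^+,\tau\}.
\]
Hence $\langle g,\mathbf 1_U/m\rangle\le h$ unless $X>2(1-1/K)m\bar g+q\tau$. This event is empty if $\tau=0$. Otherwise $X/\tau$ is a sum of independent variables in $[0,1]$, and $\E X\le m\bar g$. Consequently
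\[
\E e^{X/(2\tau)}\le e^{(\sqrt e-1)m\bar g/\tau}\le e^{(1-1/K)m\bar g/\tau},
\]
and Markov's inequality bounds the probability of the event by $e^{-q/2}$. Moreover $\langle g,\mathbf 1_{[N]}/N\rangle<h$, because $\cB$ contains a neighborhood of the uniform distribution in $\Delta^N$. This proves \eqref{eq:tail}.

Now let $\mathcal X\subseteq\Delta^N$ be the set of points that beat the answer on $\cB$. If the answer is $\bot$, these are the points where $f$ is finite. If it is $b$, they are the points $x$ for which $(f(x),\|x\|_2)$ is lexicographically smaller than $(f(b),\|b\|_2)$. In both cases $\mathcal X$ is convex and disjoint from $\cB$, and the two answers agree whenever $\mathcal X\cap\cB_U=\emptyset$.

If $\mathcal X$ is nonempty, separate it from $\cB$ within the affine hull of $\Delta^N$. This gives a nonconstant $g$, not depending on $U$, with $\langle g,x\rangle\ge h$ on $\mathcal X$. When $\langle g,z_U\rangle<h$, every $x\in\cB_U\setminus\cB$ has $\langle g,x\rangle<h$, so $\mathcal X\cap\cB_U=\emptyset$. The claim follows from \eqref{eq:tail}.
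\end{proof}

\subsection{The Layered Instances}\label{sec:layers}

Fix $t\ge0$ and $\mu\in(0,1]$. There is a single action. Each of the layers $0,\dots,t$ is a copy of $[N]$, and layer $t+1$ consists of the initial state, called the \emph{root}. Thus $S=(t+1)qK^2+1$. Draw independent random transversals $U_0,\dots,U_t$, and call the states of $U_k$ in layer $k$ \emph{marked}. The root may be marked or unmarked, which gives two instances for each draw.

States of layer $0$ are absorbing. A transition costs $1$ if it ends in a marked state of layer $0$, and costs $0$ otherwise. A state of layer $k\ge1$ stays in place with probability $1-\mu$. Otherwise it moves to layer $k-1$ according to a distribution $b$ chosen by nature, where $b\in\cB_{U_{k-1}}$ if the state is marked and $b\in\cB$ if it is not. The nominal kernel uses the uniform $b$. By \eqref{eq:B}, all these instances belong to
\[
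\cC_\TV(\mu)\cap\cC_\KL\big(\mu\log(K+2)\big).
\]

\begin{theorem}\label{thm:lower}
Consider a proximal method with $t$ rounds and width $Q$ whose output is almost surely feasible on each of these instances. On one of them,
\[
\E\big[\Phi(\pi)-J_\rho(\pi,\hat p)\big]\ge\big(1-tSQe^{-q/2}\big)\,\frac H\gamma\Big(\Big(1-\frac4K\Big)\lambda(\mu)\Big)^{t+1}.
\]
\end{theorem}
\begin{proof}
We first compare the two root values. The quantity $c_{ss'}+\gamma v\opt_{s'}$ depends only on the layer $k$ of $s'$ and on whether $s'$ is marked. Let $\Gamma_k$ be its value at a marked state minus its value at an unmarked one, so that $\Gamma_0=1+\gamma H=H$. At a state $s$ of layer $k\ge1$, solving the Bellman equation for the self-loop gives
\[
v\opt_s=\frac{\lambda(\mu)}\gamma\max_b\langle b,c_s+\gamma v\opt\rangle .
\]
By \eqref{eq:B}, $\Gamma_k\ge(1-4/K)\lambda(\mu)\Gamma_{k-1}$. Marking the root therefore raises $\Phi(\pi)$ by at least
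\[
G=\frac H\gamma\big((1-4/K)\lambda(\mu)\big)^{t+1}.
\]

Next we show that the method is unlikely to notice the mark on the root. Run it against a fictitious oracle which, in round $j\in[t]$, answers truthfully on layers $0,\dots,j$ and treats all states of higher layers as unmarked. The input reveals only $U_0$, and the answers before round $j$ involve only $U_0,\dots,U_{j-1}$. Hence the queries of round $j$ are independent of $U_j,\dots,U_t$.

A fictitious answer in a layer $k>j$ can be wrong only if the answers on $\cB$ and $\cB_{U_{k-1}}$ differ. Since $k-1\ge j$, Lemma~\ref{lem:hide} applies. By a union bound, with probability at least $1-tSQe^{-q/2}$ every fictitious answer is correct for both versions of the root. On this event the two true runs coincide. Their common output is feasible for the unmarked version, so its error on the marked version is at least $G$. The error is always nonnegative, and averaging over the transversals completes the proof.
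\end{proof}

For $t\ge1$, the choices $K=8(t+1)$ and $q=O(\log(2tQ))$ give error at least $H\lambda(\mu)^{t+1}/(4\gamma)$ with only $O(t^3\log(2tQ))$ states. The proof also bounds the error of methods that merely estimate $\Phi(\pi)$, at the loss of a factor two. Letting the parameters grow gives the exact answer.

\begin{corollary}[Optimality of TMA]\label{cor:opt}
For all $\gamma\in(0,1)$, $\kappa\in(0,1]$ and $t\ge0$,
\[
\mathcal E_t(\cC_\TV(\kappa))=\frac H\gamma\,\lambda^{t+1}.
\]
If $\Lambda\ge2$ and $\epsilon\le1/2$, then $T\opt(\cC_\He(\kappa),\epsilon)=\Theta(\Lambda\log(1/\epsilon))$. Large-step TMA, which has width one, attains both bounds.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:tma} gives the upper bounds. In Theorem~\ref{thm:lower} take $\mu=\kappa$, let $q\to\infty$, and then let $K\to\infty$. The Hellinger lower bound follows from $\cC_\TV(\kappa)\subseteq\cC_\He(\kappa)$ and $\log(1/\lambda)\le2/\Lambda$.
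\end{proof}

\section{KL-Bounded Ambiguity Sets}\label{sec:kl}

The hidden vertex concentrates on a $1/K$ fraction of a layer. This is free in total variation, but it costs about $\log K$ in KL divergence. The main result of this section shows that no construction avoids this cost.

\begin{theorem}\label{thm:kl}
For $\kappa\le1$, $\Lambda=\kappa H\ge2$ and $\epsilon\le1/2$,
\[
T\opt(\cC_\KL(\kappa),\epsilon)=\Theta\Big(\frac{\Lambda}{\log\Lambda}\,\log\frac1\epsilon\Big).
\]
\end{theorem}

Before proving the theorem, we observe that large-step TMA misses this bound.

\begin{proposition}\label{prop:howard}
Let $\Lambda$ exceed a universal constant and let $\epsilon\le1/4$. In the worst case over $\cC_\KL(\kappa)$, large-step TMA needs $\Theta(\Lambda\log(1/\epsilon))$ rounds to reach error $\epsilon H$.
\end{proposition}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:tma}. For the lower bound, let $\mu=\kappa/\log3$, and let $n$ be the largest integer with $\lambda(\mu)^n\ge2\epsilon$. Take states $0,\dots,n$ and two more states $x$ and $o$. The states $0,x,o$ are absorbing and cost $1,\epsilon,0$ per step. A state $k\ge1$ costs nothing and stays in place with probability $1-\mu$. Otherwise it moves according to a distribution on $\{k-1,x,o\}$ that nature chooses freely. The nominal choice is uniform, so the instance lies in $\cC_\KL(\kappa)$. The initial state is $n$, and $\Phi(\pi)\ge2\epsilon H$.

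Let $k_0$ be the least integer with $3^{-k_0}<\epsilon/2$. We claim that $v_t(k)<\epsilon H$ whenever $k\ge k_0+t$. For $t=0$ this follows from $v_0(k)\le(v_0(k-1)+\epsilon H)/3$, which gives $v_0(k)\le(3^{-k}+\epsilon/2)H$. If the claim holds for $t$, then $p_{t+1}$ directs every $k\ge k_0+t+1$ to $x$, so $v_{t+1}(k)=\lambda(\mu)\epsilon H$. The error thus exceeds $\epsilon H$ for all $t\le n-k_0$, and $n-k_0=\Omega(\Lambda\log(1/\epsilon))$.
\end{proof}

\subsection{Branching Transition Mirror Ascent}

In the rest of this section we identify a row $p_s$ with the law $\pi_{sa}p_{sas'}$ of the \emph{outcome} $(a,s')$. These laws form a compact convex set, and each has divergence at most $\kappa$ from $p_{0,s}$. A convex function of the law is a convex function of the row. For a partition $\cG$ of the outcomes, the divergence between the induced laws on cells is
\[
\KL_\cG(p\|\nu)=\sum_{C\in\cG}\psi_C(p(C)),\qquad \psi_C(x)=x\log\frac{x}{\nu(C)}-x+\nu(C)\ge0 .
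\]
Fix a mesh $\xi>0$. The set $\{x\in[0,1]:\psi_C(x)\le\kappa\}$ is a closed interval, on which the convex function $\psi_C$ is continuous and has total variation at most $2$. Cut it into at most $\lceil3|\cG|/\xi\rceil$ closed intervals, on each of which both $x$ and $\psi_C(x)$ vary by at most $\xi/|\cG|$. A \emph{box} of $(\nu,\cG)$ is a choice of one such interval for each cell. A law lies in the box if its cell probabilities lie in the chosen intervals.

Algorithm~\ref{alg:branch} guesses the distribution of the past value functions under $p\opt$ and takes a KL proximal step for every guess. Since $|\cG_{s,t}|\le(1+H/\xi)^{t+2}$, its width is bounded in terms of $T$, $H$ and $\xi$ alone. The bound is doubly exponential in $T$.

\begin{algorithm}[ht]
\caption{One phase of Branching TMA}\label{alg:branch}
\begin{algorithmic}
\STATE \textbf{Input:} a kernel $p_{\rm in}\in\cP$, a number of rounds $T$, a mesh $\xi$
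\STATE Set $v_0=v^{\pi,p_{\rm in}}$. For each $s$ set $\mathcal K_s=\{p_{{\rm in},s}\}$ and $\mathcal F_s=\{p_{0,s}\}$.
\FOR{$t=0,\dots,T-1$}
\FOR{all states $s$ in parallel}
\STATE Let $\cG_{s,t}$ group the outcomes by the values of $\lfloor c_{sas'}/\xi\rfloor,\lfloor v_0(s')/\xi\rfloor,\dots,\lfloor v_t(s')/\xi\rfloor$.
\STATE For each $\nu\in\mathcal F_s$ and each box of $(\nu,\cG_{s,t})$, minimize $\KL(p_s\|\nu)$ over the rows of $\cP_s$ in the box.
\STATE Replace $\mathcal F_s$ by the set of answers other than $\bot$, and add them to $\mathcal K_s$.
\ENDFOR
\STATE Solve the finite MDP $v_{t+1}=\max\{v^{\pi,p}:p\in\prod_s\mathcal K_s\}$.
\ENDFOR
\STATE \textbf{Output:} a kernel in $\prod_s\mathcal K_s$ with value $v_T$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

Consider one phase with $\xi=\epsilon/(6HT)$, under the assumptions of Theorem~\ref{thm:kl}. Suppose that $E=\|v\opt-v_0\|_\infty\ge\epsilon H$. The normalized errors $e_t=(v\opt-v_t)/E$ satisfy $1\ge e_0\ge\dots\ge e_T\ge0$.

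Let $P\opt$ be the state transition matrix of $(\pi,p\opt)$, and let $\Rs=\sum_{j\ge0}(\gamma P\opt)^j$. We write $\E_s$ for expectation over the outcome under $p\opt_s$, with functions of the state evaluated at $s'$. We write $\sigma^2(f)(s)$ for the corresponding variance of $f$. Finally, put
\[
a_t=e_t-\gamma P\opt e_t=(\cT_{p\opt}v_t-v_t)/E .
\]
We often suppress the state $s$. The first lemma follows the branch on which all guesses are correct.

\begin{lemma}\label{lem:track}
For each $s$ and $t<T$ there are a number $k_t(s)\ge0$ and a $\cG_{t+1}$-measurable function $L_t$ with values in $(0,2]$ such that, with $\ell_t=1-L_t$:
\begin{enumerate}
\item[(a)] $\sum_{t<T}k_t\le2\kappa$;
\item[(b)] $0\le\E_s\ell_t\le\E_s[-\log L_t]\le2k_t$ and $\E_s\ell_t^2\le4k_t$;
\item[(c)] $\E_s\big[(\E_s[\ell_t\mid\cG_t])^-\big]\le\xi$;
\item[(d)] $a_{t+1}\le\gamma\E_s[\ell_t(e_i-e_{t+1})]+5\xi/\epsilon$ for every $i\le t$.
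\end{enumerate}
\end{lemma}
\begin{proof}
For the analysis, let the algorithm run one extra round. Put $\nu_{-1}=p_{0,s}$. If $\KL(p\opt_s\|\nu_{t-1})\le\kappa$, then $p\opt_s$ lies in some box of $(\nu_{t-1},\cG_t)$. Let $\nu_t$ be the answer for that box. It minimizes $\KL(\cdot\|\nu_{t-1})$ over a closed convex set containing $p\opt_s$, so the Pythagorean inequality \citep{csiszar} gives
\[
\KL(p\opt_s\|\nu_{t-1})-\KL(p\opt_s\|\nu_t)\ge\KL(\nu_t\|\nu_{t-1}) .
\]
In particular the construction can continue. Since $\nu_t$ and $p\opt_s$ share a box,
\begin{equation}\label{eq:match}
\KL(\nu_t\|\nu_{t-1})\ge\KL_{\cG_t}(\nu_t\|\nu_{t-1})\ge\KL_{\cG_t}(p\opt_s\|\nu_{t-1})-\xi,\qquad
\sum_{C\in\cG_t}|\nu_t(C)-p\opt_s(C)|\le\xi .
\end{equation}
Set $k_t=\KL_{\cG_{t+1}}(p\opt_s\|\nu_t)$. Telescoping gives $\sum_{t<T}k_t\le\kappa+T\xi\le2\kappa$, which is (a).

On each cell $C\in\cG_{t+1}$ with $p\opt_s(C)>0$, let $x=\nu_t(C)/p\opt_s(C)>0$ and $L_t=\min\{x,2\}$. On the other cells let $L_t=1$. Then $\E_sx\le1$, so $\E_s\ell_t\ge0$ and
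\[
k_t=\E_s[-\log x]\ge\E_s[x-1-\log x].
\]
Part (b) now follows from $\ell_t\le-\log L_t$ and the elementary inequalities
\[
(\log(x/2))^+\le x-1-\log x,\qquad(1-\min\{x,2\})^2\le4(x-1-\log x).
\]
For $C\in\cG_t$ we have $\E_s[\ell_t\mathbf 1_C]\ge p\opt_s(C)-\nu_t(C)$, so \eqref{eq:match} gives (c).

The row $\nu_t$ is available when $v_{t+1}$ is computed. Hence, with $d=v_{t+1}-v_i\ge0$,
\[
E\,a_{t+1}(s)\le\langle p\opt_s-\nu_t,c+\gamma v_{t+1}\rangle=\langle p\opt_s-\nu_t,c+\gamma v_i\rangle+\gamma\langle p\opt_s-\nu_t,d\rangle .
\]
The function $c+\gamma v_i$ takes values in $[0,H]$ and varies by at most $2\xi$ on each cell of $\cG_t$. By \eqref{eq:match}, the first term is at most $(H+2)\xi$. Let $\underline d\ge0$ be the cellwise minimum of $d$ on $\cG_{t+1}$. Then
\[
\langle\nu_t,d\rangle\ge\langle\nu_t,\underline d\rangle\ge\E_s[L_t\underline d]\ge\E_s[L_td]-2\xi .
\]
So $E\,a_{t+1}\le\gamma\E_s[\ell_td]+(H+4)\xi$. Dividing by $E\ge\epsilon H$ proves (d).
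\end{proof}

The next lemma bounds the total fluctuation of the errors along a trajectory of $p\opt$.

\begin{lemma}\label{lem:var}
Every $f\in[0,1]^S$ satisfies
\begin{equation}\label{eq:var}
\Rs\sigma^2(f)\le4\,\Rs(f-\gamma P\opt f)^+ .
\end{equation}
Moreover, $\sum_{t=0}^T\Rs\sigma^2(e_t)\lesssim\Lambda$.
\end{lemma}
\begin{proof}
With $a=f-\gamma P\opt f$ we have
\[
\gamma\sigma^2(f)\le\gamma P\opt f^2-(f-a)^2\le\gamma P\opt f^2-f^2+2a^+ .
\]
Applying $\Rs$ and using $\gamma\ge1/2$ gives \eqref{eq:var}.

Write $\sigma_t=\sigma(e_t)$ and $V_t=\Rs\sigma_t^2$. Parts (b) and (d) of Lemma~\ref{lem:track}, with $i=t$, give
\[
a_{t+1}^+\le2k_t+2\sqrt{k_t}\,(\sigma_t+\sigma_{t+1})+\frac1{HT}.
\]
By \eqref{eq:var} and $8\sqrt k\,\sigma\le\sigma^2/4+64k$, we obtain $V_{t+1}\le(V_t+V_{t+1})/4+136\,\Rs k_t+4/T$. Summing over $t$ and using part (a) yields $\sum_tV_t\lesssim V_0+\Lambda$.

It remains to bound $V_0$. For distributions $p,p'$ we have $p-p'=2\sqrt p(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$. Pairing this identity with $f-\langle p,f\rangle$ shows, for $f$ with values in $[0,1]$, that
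\[
\langle p-p',f\rangle\le2\sqrt{2\He(p,p')\operatorname{Var}_p(f)}+2\He(p,p') .
\]
Let $P$ be the transition matrix of $(\pi,p_{\rm in})$. Then $e_0\ge\gamma Pe_0$, and corresponding rows of $P$ and $P\opt$ satisfy $\He\le2\kappa$. Hence $a_0^-\le4\sqrt\kappa\,\sigma_0+4\kappa$. Since $\Rs a_0^+=e_0+\Rs a_0^-$, inequality \eqref{eq:var} gives $V_0\le4+V_0/2+144\Lambda$, so $V_0\lesssim\Lambda$.
\end{proof}

We can now prove that a short phase halves the error. A trajectory of $p\opt$ carries total divergence $O(\Lambda)$, so a typical round uses $O(\Lambda/T)$ of it. We show that if the error stays large, a gambler who bets against the kernel of a typical round can multiply his capital by a power of $T$ with constant probability. This requires divergence of order $\log T$.

\begin{lemma}\label{lem:halve}
Let $T=n^2$ for an integer $n\ge2$. If $\|e_T\|_\infty>1/2$, then $\log T\lesssim1+\Lambda/T$.
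\end{lemma}
\begin{proof}
Fix $s_0$ with $e_T(s_0)>1/2$. Put $\chi=1+\Lambda/T$ and $\eta=n^{-1/2}$. Let $\bar e_t$ be the fixed point of the monotone contraction $f\mapsto\max\{e_t,\gamma P\opt f\}$. Then $e_t\le\bar e_t\le1$, and $\bar e_t$ is nonincreasing in $t$.

\emph{Step 1: choice of a block of rounds.} Choose $i$ uniformly from $\{0,\dots,T-n\}$, a set with at least $T/2$ elements, and let $I=\{i,\dots,i+n-1\}$. By Lemmas~\ref{lem:track}(a) and~\ref{lem:var} and by telescoping, the three nonnegative quantities below have means $O(\chi)$, $O(n\chi)$ and at most $2/n$. By Markov's inequality, some $i$ satisfies
\begin{equation}\label{eq:block}
\Rs\sigma^2(e_i)(s_0)\lesssim\chi,\qquad\sum_{t\in I}\Rs k_t(s_0)\lesssim n\chi,\qquad\bar e_i(s_0)-\bar e_{i+n}(s_0)\le\frac8n .
\end{equation}
Fix this $i$, and put $\bar a=\bar e_i-\gamma P\opt\bar e_i\ge0$ and $r=\bar e_i-e_i\in[0,1]^S$. Since $\Rs\bar a=\bar e_i\le1$, inequality \eqref{eq:var} gives $\Rs\sigma^2(\bar e_i)\le4$. Hence $\Rs\sigma^2(r)(s_0)\lesssim\chi$.

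\emph{Step 2: choice of a round.} At each state, the functions $\tilde\ell_t=\ell_t-\E_s[\ell_t\mid\cG_t]$ are martingale differences for the nested partitions $\cG_t$, so they are orthogonal. Let $y_t(s)=|\E_s[\tilde\ell_tr]|$. For suitable signs,
\[
\sum_{t\in I}y_t=\E_s\Big[r\sum_{t\in I}\pm\tilde\ell_t\Big]\le\sigma(r)\Big(\sum_{t\in I}4k_t\Big)^{1/2}.
\]
Applying $\Rs$ and Cauchy--Schwarz gives $\sum_{t\in I}\Rs y_t(s_0)\lesssim\sqrt n\,\chi$. Together with \eqref{eq:block}, this shows that for some $t\in I$ the function $y=y_t+1/(HT)$ satisfies
\begin{equation}\label{eq:budget}
\Rs(2k_t+y/\eta)(s_0)\lesssim\chi .
\end{equation}
Fix this $t$, and put $\varphi=\bar e_i-e_{t+1}\in[0,1]^S$. Since $e_i-e_{t+1}=\varphi-r$ and $\xi+5\xi/\epsilon\le1/(HT)$, parts (c) and (d) of Lemma~\ref{lem:track} give $a_{t+1}\le\gamma\E_s[\ell_t\varphi]+y$. Also $\bar a-a_{t+1}=\varphi-\gamma P\opt\varphi$. Therefore, at every state,
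\begin{equation}\label{eq:bet}
\bar a(s)+\gamma\E_s[L_t\varphi]\le\varphi(s)+y(s).
\end{equation}

\emph{Step 3: the capital grows slowly.} Run the chain $s_0,s_1,\dots$ under $(\pi,p\opt)$, killing it with probability $1-\gamma$ at each step. All functions of the state are zero after killing, so that $\Rs f(s_0)=\E\sum_jf(s_j)$. Let $\tau$ be the first time $j$ with $e_{t+1}(s_j)=\bar e_{t+1}(s_j)$. It is no later than the killing time. For $j\ge\tau$ define
\[
Z_j=\eta+\varphi(s_j)+\sum_{\tau\le j'<j}\bar a(s_{j'})\ \ge\eta .
\]
Let $L$ be the value of the function $L_t$ of state $s_j$ at the outcome of step $j$, with $L=1$ if the chain is killed. Conditionally on the past, $\E L\le1$, so \eqref{eq:bet} gives $\E[LZ_{j+1}]\le Z_j+y(s_j)$. By Jensen's inequality and Lemma~\ref{lem:track}(b), still conditionally on the past,
\[
\E\log Z_{j+1}\le\log\big(Z_j+y(s_j)\big)+\E[-\log L]\le\log Z_j+y(s_j)/\eta+2k_t(s_j).
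\]
The killing time is geometric, so we may sum over $j\ge\tau$. By \eqref{eq:budget},
\begin{equation}\label{eq:growth}
\E\log(Z_\infty/\eta)-\E\log(Z_\tau/\eta)\lesssim\chi .
\end{equation}

\emph{Step 4: the capital grows by a power of $T$.} The bounded process $\bar e_{t+1}(s_j)$ is a martingale up to time $\tau$, and $\bar e_i(s_j)$ is a bounded supermartingale. By optional stopping and \eqref{eq:block},
\[
\E\varphi(s_\tau)=\E\big[\bar e_i(s_\tau)-\bar e_{t+1}(s_\tau)\big]\le\bar e_i(s_0)-\bar e_{t+1}(s_0)\le8\eta .
\]
Thus $\E\log(Z_\tau/\eta)\le\log9$. Next, $Z_\infty=\eta+W$ with $W=\sum_{j\ge\tau}\bar a(s_j)$. Since $\Rs\bar a=\bar e_i\le1$,
\[
\E W=\E\bar e_i(s_\tau)\ge\bar e_{t+1}(s_0)>\frac12,\qquad\E W^2\le2\,\E\sum_{j\ge\tau}\bar a(s_j)\bar e_i(s_j)\le2\,\E W .
\]
The Paley--Zygmund inequality gives $\Pr(W\ge1/4)\ge(\E W)^2/(4\E W^2)\ge1/16$. Hence $\E\log(Z_\infty/\eta)\ge\frac1{16}\log(1+T^{1/4}/4)$. Substituting both estimates into \eqref{eq:growth} proves the lemma.
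\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Let $T$ be the least square that is at least $C\Lambda/\log\Lambda$. Then $\log T\ge\log C+\frac12\log\Lambda$ and $\Lambda/T\le(\log\Lambda)/C$. For a large universal $C$, the conclusion of Lemma~\ref{lem:halve} is therefore false. So a phase halves the sup-norm error whenever that error is at least $\epsilon H$, and it never increases the error. Running $\lceil\log_2(1/\epsilon)\rceil$ phases, each from the output of the previous one, proves the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} with $K=\lceil\Lambda\rceil+6$, $\mu=\kappa/\log(K+2)$ and $q\to\infty$. We have $\log(1/\lambda(\mu))\le2\log(K+2)/\Lambda$ and $-\log(1-4/K)\le8/\Lambda$. Hence
\[
\mathcal E_t(\cC_\KL(\kappa))\ge H\exp\Big(-(t+1)\,\frac{2\log(\Lambda+9)+8}{\Lambda}\Big),
\]
which gives the claim.
\end{proof}

\section{Solving Both Loops}\label{sec:both}

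We now ask the method to return a policy $\hat\pi$. Let $\mathcal L_t^{s}$ be the minimax value of $\E[\Phi(\hat\pi)-\min_\pi\Phi(\pi)]$ after $t$ rounds over $\cC_\TV(\kappa)$, again with arbitrary finite width. Let $\mathcal L_t^{sa}$ be the same quantity over the $(s,a)$-rectangular members of the class. A double-loop method with TMA as its inner solver is a proximal method. Its number of rounds is its total number of inner iterations, whatever its policy parameterization and tolerance schedule.

\begin{theorem}\label{thm:both}
For all $\gamma\in(0,1)$, $\kappa\in(0,1]$ and $t\ge2$,
\[
\tfrac14H\lambda^{t+1}\le\mathcal L_t^{sa}\le H^2\lambda^t,\qquad\tfrac14\kappa\gamma^{t+2}\le\mathcal L_t^{s}\le H\gamma^{t-1}.
\]
In particular, the optimal linear rates are $\lambda$ and $\gamma$, respectively.
\end{theorem}
\begin{proof}
In this proof $v\opt$ denotes the optimal robust value function.

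\emph{Upper bound for $(s,a)$-rectangular sets.} We exchange the two loops, as in the strategy iteration of \citet{hoffman}. Let $\pi_j$ be a deterministic optimal policy of the ordinary MDP with kernel $p_j$, and let $v_j\le v\opt$ be its value. One linear query per state gives a kernel $p_{j+1}$ that maximizes $\langle p_{sa},c_{sa}+\gamma v_j\rangle$ for all $(s,a)$. Let $p\opt$ be the corresponding maximizer for $v\opt$. For $a=\pi_{j+1}(s)$,
\[
v_j(s)\le\langle p_{j+1,sa},c_{sa}+\gamma v_j\rangle,\qquad
v_{j+1}(s)=\langle p_{j+1,sa},c_{sa}+\gamma v_{j+1}\rangle,
\]
and
\begin{equation}\label{eq:sa}
v\opt(s)\le\langle p\opt_{sa},c_{sa}+\gamma v\opt\rangle\le\langle p_{j+1,sa},c_{sa}+\gamma v_j\rangle+\gamma\langle p\opt_{sa},v\opt-v_j\rangle .
\end{equation}
So Lemma~\ref{lem:contract} applies with rows $p_{j+1,sa}$ and $p\opt_{sa}$, $x=v\opt-v_j$ and $\delta=v_{j+1}-v_j$. Bounding the initial error as in Theorem~\ref{thm:tma}, with the action $\pi_0(s)$, we get $\|v\opt-v_j\|_\infty\le H\lambda^{j+1}/\gamma$.

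Let $\cT^\pi$ denote the robust Bellman operator of a policy $\pi$, which is a monotone $\gamma$-contraction. Since $v_{t-1}\le v_t\le v\opt$, inequality \eqref{eq:sa} with $j=t-1$ shows that $\cT^{\pi_t}v\opt\le v\opt+H\lambda^t$. Hence $\pi_t$ loses at most $H^2\lambda^t$.

\emph{Upper bound for $s$-rectangular sets.} By the minimax theorem, the robust Bellman optimality update at $s$ equals $\max_{p_s}\min_a\langle p_{sa},c_{sa}+\gamma v\rangle$, which takes one query. Starting from the constant $H$, $t-1$ updates give decreasing iterates with $v_{t-1}\le v\opt+H\gamma^{t-1}$. In the last round, fix $\zeta>0$ and minimize $\sum_aw_a(p_s)^2$ at each state, where
\[
w_a(p_s)=\big(v_{t-1}(s)+\zeta-\langle p_{sa},c_{sa}+\gamma v_{t-2}\rangle\big)^+ .
\]
At the minimizer $w\ne0$, and we take $\hat\pi_s$ proportional to $w$. By first-order optimality, the minimizer is nature's best response to $\hat\pi_s$ at $v_{t-2}$. Therefore $\cT^{\hat\pi}v_{t-1}\le\cT^{\hat\pi}v_{t-2}\le v_{t-1}+\zeta$. The loss is at most $H\gamma^{t-1}+H\zeta$, and $\zeta$ is arbitrary.

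\emph{Lower bound for $(s,a)$-rectangular sets.} Take the instances of Section~\ref{sec:layers} with $\mu=\kappa$. By permutation symmetry, the two possible root values do not depend on the transversals. Let $G$ be their difference. Add a new initial state with two costless actions. One leads to the root, and the other to an absorbing state whose value is the midpoint of the two root values. At all other states, the second action leads at cost $1$ to an absorbing state of cost $1$, so it is never better.

The losses of any fixed policy on the two versions of the root sum to at least $\gamma G/2$. As in Theorem~\ref{thm:lower}, the two runs coincide with probability tending to one as $q\to\infty$. Letting $K\to\infty$ then gives $\mathcal L^{sa}_t\ge H\lambda^{t+1}/4$.

\emph{Lower bound for $s$-rectangular sets.} Keep the layers, transversals and marks, but let the actions be the elements of $[N]$. Layer $0$ is absorbing, with per-step cost $0$ at marked states and $(1-\gamma)\kappa$ at unmarked states. Put
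\[
g_0=\kappa,\qquad\kappa_k=\gamma g_{k-1},\qquad g_k=(1-2/K)\kappa_k .
\]
In layer $k\ge1$, action $a$ leads to state $a$ of layer $k-1$ and incurs a unit cost with probability $\kappa_ky_a$. Formally, each state of layers $0,\dots,t$ has two copies with the same ambiguity set, and entering the second copy from the layer above costs $1$. Nature chooses $y$ from
\[
\mathcal Y=\Big\{y\in[0,1]^N:\sum_ay_a\le m\Big\}
\]
at unmarked states, and from $\mathcal Y\cap\{\sum_{a\in U_{k-1}}y_a\le2q\}$ at marked states. The nominal choice is $y=0$. These instances lie in $\cC_\TV(\kappa)$.

We claim that in layer $k$ the optimal value of an unmarked state exceeds that of a marked state by at least $g_k$. This is clear for $k=0$. Assume it for layer $k-1$, and let $u$ be the value of a marked state there. At a marked state of layer $k$, playing uniformly on $U_{k-1}$ costs at most $\gamma u+2\kappa_k/K$. At an unmarked state, nature can choose $y=\mathbf 1_{U_{k-1}}$, and then every action costs at least $\gamma u+\kappa_k$. This proves the claim. The two root values thus differ by at least $\kappa(\gamma(1-2/K))^{t+1}$.

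For fixed $y\in\mathcal Y$, the quantity $\sum_{a\in U}y_a$ is a sum of independent variables in $[0,1]$ with mean at most $q$. By the Chernoff bound it exceeds $2q$ with probability at most $e^{-q/3}$. So, except with this probability, the answer to a fixed query on $\mathcal Y$ is also its answer on the smaller set. With this fact in place of Lemma~\ref{lem:hide}, the fictitious oracle argument of Theorem~\ref{thm:lower} applies unchanged. Add a new initial state as above, with one action leading to the root and all others to the midpoint state. Letting $q\to\infty$ and then $K\to\infty$ gives $\mathcal L_t^s\ge\kappa\gamma^{t+2}/4$.
\end{proof}

The last construction explains the separation. Nature moves little probability, but by coupling the actions it determines which randomized actions are safe. The agent's choice among these moves all of the probability, so the small diameter gives no speedup.

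\section{Conclusion}

We determined the round complexity of the inner problem of rectangular RMDPs under proximal access to the ambiguity set. Large-step TMA is exactly minimax optimal under a total variation bound and optimal in order under a Hellinger bound. Under a KL bound it can be improved by a factor of order $\log(\kappa H)$ and no further. The benefit of a small set extends to policy optimization under $(s,a)$-rectangularity, but not under $s$-rectangularity. Our KL upper bound uses very wide rounds, and we do not know whether polynomial width, or TMA with well-chosen finite steps, can gain the same logarithm.

\end{document}
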